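# Training a Single Higher-Order Neuron of Unrestricted Degree Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order neuron applies the standard sigmoid to a weighted sum of monomials. If the number of monomials is fixed, its Vapnik-Chervonenkis (VC) dimension is finite even when the exponents are unbounded. We show that its training problem is nevertheless undecidable. For certain fixed numbers of inputs, monomials and examples, no algorithm can tell whether the squared error, or the cross-entropy, on a sample with nonnegative rational inputs can be brought below a fixed threshold. The same holds for networks with one hidden layer of product units and real exponents, if inputs of both signs are admitted. These results concern the exact threshold. For a fixed network of two higher-order neurons with signed inputs, even consistent classification is undecidable. This network has finite VC dimension but no proper PAC learning algorithm that halts on all samples.

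## 1 Introduction

Higher-order neurons, or sigma-pi units, extend the weighted sum of an ordinary neuron by products of its inputs (Giles and Maxwell, 1987). Since there are too many such products to include them all, one would like to fix their number and let the data determine the exponents. The product units of Durbin and Rumelhart (1989) were designed for this purpose.

Statistically, this approach is sound. Using methods of Karpinski and Macintyre (1997), Schmitt (2000) bounded the VC dimension of higher-order networks by a polynomial that does not involve the degree. A moderate number of examples therefore suffices, however large the exponents are. That paper closes by pointing to learning algorithms as the remaining task.

One might expect this task to be difficult but solvable. Training an ordinary sigmoidal neuron is NP-hard (Šíma, 2002). If Schanuel's conjecture holds, however, training is decidable for sigmoidal networks of any size (Macintyre and Sontag, 1993; Macintyre and Wilkie, 1996; Hankala et al., 2023). Borodin and Tiwari (1991) showed that interpolation by sparse univariate polynomials of unrestricted degree is decidable at positive rational points. Undecidability has been derived from Hilbert's tenth problem for networks whose architecture is part of the instance, by Wiklicky (1994) and, for sinusoidal activations, by Hankala et al. (2023). Classes of finite VC dimension without computable learners were constructed by Agarwal et al. (2020) and Sterkenburg (2022).

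We show that one higher-order neuron of fixed size already has an undecidable training problem. With unbounded exponents and nonnegative inputs, it cannot be decided whether the training error can be made smaller than a fixed constant. The result extends to the original architecture of Durbin and Rumelhart with signed inputs, where all weights are real. For a fixed network of two higher-order neurons, again with signed inputs, we rule out proper PAC learning by algorithms that always halt.

The integrality of the exponents does not by itself give a reduction from Hilbert's tenth problem. An exponent $w$ occurs only in powers $x^w$ of the finitely many numbers $x$ in the sample, so exponents are never multiplied with one another. We obtain their products from ratios $2^a/3^b$ close to 1, and we use Baker's theorem to show that approximate identities among the logarithms of these ratios are exact. This requires one upper bound on the exponents, which is supplied by the exponential tail of the sigmoid.

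Diophantine approximation has been applied to decision problems about powers of two bases before. Presburger arithmetic with two power predicates is undecidable (Hieronymi and Schulz, 2022), whereas its existential fragment is decidable by means of Baker's theorem (Karimov et al., 2024). The idea of adding a single relation of exponential growth to an existential problem goes back to Robinson (1952).

Section 2 introduces the networks and their error functions. Section 3 proves an undecidability theorem for exponential inequalities. We apply it to single neurons in Section 4 and to networks of two neurons in Section 5, and we end with some open questions.

## 2 Networks and Their Training Error

A *product unit* with real exponents $\omega_1,\ldots,\omega_n$ has the *support* $I=\{i:\omega_i\neq0\}$. It outputs 0 if $x_i=0$ for some $i\in I$. Otherwise it outputs

$$\prod_{i\in I}|x_i|^{\omega_i}\cdot\cos\Big(\pi\sum_{i:\,x_i<0}\omega_i\Big).$$

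The cosine expresses the convention of Durbin and Rumelhart (1989) of keeping the real part of a complex power. For exponents in $\mathbb N=\{0,1,2,\ldots\}$ the unit computes an ordinary monomial.

A *standard product unit network* with $h$ units computes $\sigma(f(x))$, where $\sigma(t)=1/(1+e^{-t})$ and

$$f(x)=v_0+v_1\Pi_1(x)+\cdots+v_h\Pi_h(x)$$

with real coefficients $v_j$ and product units $\Pi_j$. If the exponents are restricted to $\mathbb N$, we call it a *higher-order neuron*. Both coefficients and exponents are trainable. The *fan-out* of an input is the number of supports containing it.

A *sample* is a finite list of examples $(x,y)\in\mathbb Q^n\times\{0,1\}$, with repetitions allowed. An example costs $\ell(f(x))$ if $y=1$ and $\ell(-f(x))$ if $y=0$. The *training error* is the sum of these costs. We consider the *squared error*, given by $\ell(t)=(1-\sigma(t))^2$, and the *cross-entropy*, given by $\ell(t)=-\ln\sigma(t)$. Put $\nu=2$ in the first case and $\nu=1$ in the second.

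Both functions $\ell$ are positive, decreasing and Lipschitz with constant 1. They satisfy $\ell(0)<1$ and $\ell(t)+\ell(-t)\ge2\ell(0)$, as well as

$$\tfrac14e^{-\nu t}\le\ell(t)\le e^{-\nu t}\quad(t\ge0),\qquad \ell(t)\le\ell(0)-\tfrac{t}{10}\quad(0\le t\le1).\tag{1}$$

Finally, an *exponential form* in the unknowns $w_1,\ldots,w_p$ is a finite sum of *terms* $\alpha\,\beta_1^{w_1}\cdots\beta_p^{w_p}$ with rational *coefficients* $\alpha$ and positive rational *bases* $\beta_i$.

## 3 Exponential Inequalities

We need the following consequence of the theory of linear forms in logarithms.

**Lemma 1.** *For every $d$ there is an integer $\kappa\geq 1$ with the following property. If $Q\in\mathbb Z[X,Y]$ is nonzero and homogeneous of degree at most $d$, and its coefficients have absolute value at most $H\ge2$, then $|Q(\ln2,\ln3)|\ge H^{-\kappa}$.*

*Proof.* Theorem 3.1 of Baker (1975) gives a constant $C$, depending only on $d$, such that for algebraic numbers $\beta_1,\beta_2$ of degree at most $d$ and height at most $B\ge2$, the number $\beta_1\ln2+\beta_2\ln3$ is zero or exceeds $B^{-C}$ in absolute value.

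Factor $Q=q_0Y^j\prod_i(X-\zeta_iY)$, where $q_0$ is a nonzero integer. Each $\zeta_i$ is algebraic of degree at most $d$ and has height $O_d(H)$. By the Gelfond-Schneider theorem $\ln2/\ln3$ is transcendental, so $\ln2-\zeta_i\ln3\ne0$. Multiplying the lower bounds for the factors gives the result. □

The next theorem shows that systems of exponential inequalities become undecidable when all unknowns must be bounded by an exponential of one of them.

**Theorem 2.** *Let $\mathcal K\subseteq\mathbb N$ be recursively enumerable. There are exponential forms $F_1,\ldots,F_J$ in unknowns $w=(w_1,\ldots,w_p)$, with fixed positive integer bases and with coefficients that are integer polynomials in a parameter $r$, such that the following holds for every $r\in\mathbb N$. Write $s=w_1$, and call $w\in\mathbb N^p$ a solution if $F_j(w)>0$ for all $j$.*

*(a) If there is a solution with $\max_iw_i\le32\cdot2^s$, then $r\in\mathcal K$.*

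*(b) If $r\in\mathcal K$, there are solutions with arbitrarily large $s$ and $\max_iw_i\le2^{s-1}$.*

*Proof.* We first express a Diophantine equation by identities among linear forms in two indeterminates. Then we test these identities by inequalities.

By the Davis-Putnam-Robinson-Matiyasevich theorem (see Matiyasevich, 1993), there is an integer polynomial $P$ such that $r\in\mathcal K$ if and only if $P(r,y_1,\ldots,y_l)=0$ for some $y\in\mathbb N^l$. Fix $d\ge\max(11,\deg P)$. The unknowns are $s$ and the coefficients $a_L,b_L$ of linear forms $L=a_LX-b_LY$, where $L$ runs through

$$U,\ V,\ N,\qquad A_i,\ A_i',\ B_i,\ B_i',\ C_i\quad(1\le i\le l).$$

The identities that we want to hold in $\mathbb Z[X,Y]$ are

$$A_i^{11}=N^{10}A_i',\qquad B_i^2=NB_i',\qquad NC_i=A_i'U-B_iV,\qquad N^dP\Big(r,\frac{A_1}N,\ldots,\frac{A_l}N\Big)=0.\tag{2}$$

Write each as $G=0$, where $G$ is a homogeneous integer polynomial of degree at most $d$ in the forms $L$. Let $\|G\|$ be the sum of the absolute values of its coefficients. Choose an integer polynomial $T_0$ such that $T_0(r)\ge\max(64,d\|G\|)$ for all these $G$ and all $r\in\mathbb N$. With $\kappa$ from Lemma 1, put

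$$\gamma=\kappa(2d+1)+1,\qquad T=2^s,\qquad \rho_L=\frac{2^{a_L}}{3^{b_L}},\qquad \lambda_L=\sum_{j=1}^{4\gamma+7}\frac{(-1)^{j+1}}{j}(\rho_L-1)^j .$$

Thus $\lambda_L$ is a Taylor approximation to $\hat L=\ln\rho_L=L(\ln2,\ln3)$. The system consists of the following conditions:

- (i) $T>T_0(r)$;
- (ii) $T(\rho_L-1)^4<1$ for every $L$;
- (iii) $1-6/T<\rho_V<1<\rho_U<1+6/T$ and $3^{b_N}>1$;
- (iv) $-T^{-\gamma}<G(\lambda)<T^{-\gamma}$ for every $G$, where $G(\lambda)$ results from substituting $\lambda_L$ for each $L$.

After clearing positive denominators, each inequality has the required shape $F_j(w)>0$.

*Claim. If (i) and (ii) hold and all $a_L,b_L$ are at most $32T$, then (iv) is equivalent to (2).*

By (i) and (ii) we have $|\rho_L-1|<T^{-1/4}<1/2$. Hence $|\hat L|,|\lambda_L|\le1$ and

$$|\hat L-\lambda_L|\le|\rho_L-1|^{4\gamma+8}\le T^{-\gamma-2}.$$

Let $Q\in\mathbb Z[X,Y]$ be the result of substituting the linear forms into $G$. Then

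$$|G(\lambda)-Q(\ln2,\ln3)|\le d\|G\|\,T^{-\gamma-2}\le T^{-\gamma-1}.$$

If $Q=0$, this gives (iv) for $G$. If $Q\neq0$, its coefficients are bounded by $\|G\|(64T)^d\le T^{2d+1}$. Lemma 1 then yields $|G(\lambda)|\ge T^{1-\gamma}-T^{-\gamma-1}>T^{-\gamma}$, so (iv) fails. This proves the claim.

To prove (a), take a solution obeying the stated bound. By the claim, (2) holds. Since $b_N\ge1$, the form $N$ is a prime of $\mathbb Q[X,Y]$. The first two identities therefore give $A_i=y_iN$, $A_i'=y_i^{11}N$ and $B_i=t_iN$ with rationals $y_i,t_i\ge0$. The other two give

$$C_i=y_i^{11}U-t_iV,\qquad P(r,y)=0.$$

It remains to show that the $y_i$ are integers. The determinant $\Delta=a_Ub_V-a_Vb_U$ satisfies

$$\Delta\ln2=b_V\hat U-b_U\hat V.$$

By (iii) we have $0<\hat U<12/T$ and $0<-\hat V<12/T$, and in particular $b_V\ge1$. Thus $0<\Delta<768/\ln2<2^{11}$. The determinant of $C_i$ and $V$ is an integer and equals $y_i^{11}\Delta$. So the eleventh power of the denominator of $y_i$ divides $\Delta$, and this denominator must be 1. Hence $r\in\mathcal K$.

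To prove (b), fix $y\in\mathbb N^l$ with $P(r,y)=0$. Implied constants may now depend on $y$. Let $\xi=\log_23$, and take consecutive convergents $a_U/b_U>\xi>a_V/b_V$ of its continued fraction, with $b_U<b_V$ and $b_V$ large. Choose $s$ such that $4b_V\le T<8b_V$. Then

$$|\hat U|,|\hat V|<\frac{\ln2}{b_V}<\frac{5.6}{T},$$

and the coefficients of $U$ and $V$ are at most $2b_V\le T/2$. By Dirichlet's approximation theorem there is a form $N$ with $1\le b_N\le\sqrt T$ and $|\hat N|\le1/\sqrt T$. Put $t_i=\lfloor y_i^{11}b_U/b_V\rfloor\le y_i^{11}$ and

$$A_i=y_iN,\quad A_i'=y_i^{11}N,\quad B_i=t_iN,\quad B_i'=t_i^2N,\quad C_i=y_i^{11}U-t_iV.$$

These forms satisfy (2). Each multiple $L$ of $N$ among them has $0\le a_L,b_L=O(\sqrt T)$ and $\hat L=O(1/\sqrt T)$. Further, $0\le b_{C_i}<b_V$ and $\hat C_i=O(1/T)$, so the integer $a_{C_i}$ lies in $[0,2b_V]$ for large $T$. Consequently, for large $T$ all unknowns lie in $[0,T/2]$ and (i)–(iii) hold. Condition (iv) follows from the claim. □

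## 4 Single Neurons

We now come to the main result.

**Theorem 3.** *Fix either the squared error or the cross-entropy. In each of the following settings there are constants $n,h,m,\theta$ such that it is undecidable whether a given sample of $m$ examples admits a network with $n$ inputs, at most $h$ product units and training error less than $\theta$:*

*(a) higher-order neurons of unrestricted degree, with nonnegative rational inputs;*

*(b) standard product unit networks with real exponents, with rational inputs of either sign.*

*Both problems remain undecidable if every input must have fan-out at most 1. The number $\theta$ is rational for the squared error, and the logarithm of a rational for the cross-entropy.*

*Proof.* Apply Theorem 2 to an undecidable set $\mathcal K$. From $r$ we compute a sample on which an error below $\theta$ is attainable exactly if $r\in\mathcal K$. The sample has three parts. *Anchors* force all units to use nearly the same exponents, and *tests* impose the inequalities. A final pair of examples lowers the error by an amount that is exponentially small in an upper bound $u$ for the exponents. One test costs an amount that is exponentially small in $2^s$. The gain can cover this cost only if $u<2^s$.

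*Encoding of forms.* Add the unknown $u=w_{p+1}$, and put $q=p+2$ and $w_q=1$. Let $h\ge4$ be even and at least twice the number of terms of each $F_j$. The inputs form $h$ blocks, where block $j$ consists of $x_{j,1},\ldots,x_{j,2q}$ and has the sign $\varepsilon_j=(-1)^{j+1}$. With $\tau=\ln2$, the intended network is

$$f_w(x)=\tau\sum_{j=1}^h\varepsilon_j\prod_{i=1}^q(x_{j,i}\,x_{j,q+i})^{w_i}.$$

Let $F$ be an exponential form in $w_1,\ldots,w_{p+1}$ with at most $h/2$ terms. We encode it by a nonnegative point $x[F]$. Each nonzero term $\alpha\prod_i\beta_i^{w_i}$ receives a separate block $j$ having the sign of $\alpha$. In this block we set $x_{j,i}=\beta_i$ for $i<q$, $x_{j,q}=|\alpha|$, and $x_{j,i}=1$ for $i>q$. Unused blocks are zero. Then $f_w(x[F])=\tau F(w)$.

*Anchors.* Let $M$ be a large constant, fixed below. An anchor with point $x$ and target $t\in\{-\tau,0,\tau\}$ consists of $6M$ copies of $x$, of which a fraction $\sigma(t)\in\{1/3,1/2,2/3\}$ is labeled 1. Its cost is minimal when $f(x)=t$, and exceeds this minimum by at least

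$$6M\big(\sigma(f(x))-\sigma(t)\big)^2.\tag{3}$$

For the squared error this is an identity. For the cross-entropy it follows from Pinsker's inequality.

We use the following anchors. In the named blocks all unspecified entries are 1, and all other blocks are zero.

- (A1) The origin has target 0. For each $j$, block $j$ alone has target $\varepsilon_j\tau$.
- (A2) For all odd $j$, even $j'$, indices $i\equiv i'\pmod q$ and $\beta\in\{2,1/2\}$, blocks $j,j'$ with $x_{j,i}=x_{j',i'}=\beta$ have target 0.
- (A3) Blocks 1 and 2 with $x_{1,q}=2$ have target $\tau$.
- (A4) In setting (b) only: for each $i\le q$, block 1 with $x_{1,i}=x_{1,q+i}=-1$ has target $\tau$.

For $w\in\mathbb N^q$ with $w_q=1$, the function $f_w$ meets every target exactly.

*Tests.* Let $k$ be a large integer, to be computed from $r$. We include $M$ copies of $(x[F],1)$ for each of the following forms $F$:

- (T1) $2^u(3\cdot2^t-2)$, for $t=w_i$ and for $t=u-w_i$, where $1\le i\le p$;
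- (T2) $2^uF_j$, for $1\le j\le J$;
- (T3) $(k/\nu)\,2^s$.

*The final pair.* We add the examples $(0,0)$ and $(x^*,1)$, where $x^*=x[2^{-k}\cdot2^{-ku}]$.

Let $\theta$ be the sum of the minimal costs of the anchors plus $2\ell(0)$. It has the stated arithmetic form. The numbers $n,h,m,\theta$ depend on neither $r$ nor $k$.

*If $r\in\mathcal K$, an error below $\theta$ is attainable.* Take a solution from Theorem 2(b), put $u=2^{s-1}$, and use $f_w$. This is a higher-order neuron with fan-out at most 1, and it gives the anchors their minimal cost. By (1), the final pair costs at most

$$2\ell(0)-\tfrac{\tau}{10}\,2^{-k(u+1)}.$$

The forms in (T1) and (T2) have value at least $2^u$, so each of their examples costs at most $2^{-2^u}$. Each example of (T3) costs at most $2^{-k2^s}=2^{-2ku}$. The total cost of the tests is thus $o(2^{-k(u+1)})$ as $s\to\infty$. For large $s$ the error is less than $\theta$.

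*If an error below $\theta$ is attainable, then $r\in\mathcal K$.* Let $f$ attain such an error. Let $D$ be the cost of the tests plus the excess of the anchors over their minimal cost. The properties of $\ell$ give

$$D<2\ell(0)-\ell(-f(0))-\ell(f(x^*))\le\min\{2,\ |f(x^*)-f(0)|\}.\tag{4}$$

Let $\eta$ be the largest deviation $|f(x)-t|$ at an anchor. By (3) and $D<2$, we can make $\eta$ as small as we wish by choosing $M$ large. In particular we may assume $\eta\le1/4$. As $\sigma'\ge1/10$ on $[-2,2]$, (3) yields $\eta^2\le D$ for $M\ge100$. Moreover, each test example costs less than $2/M<\ell(1)$, so

$$f(x[F])>1\quad\text{for every test form }F.\tag{5}$$

*Step 1: the structure of $f$.* Merge units with empty support into $v_0$. Then $v_0=f(0)$, so $|v_0|\le\eta$. By (A1), switching on block $j$ alone changes the value of $f$. Hence some unit has its support inside block $j$. There are $h$ blocks and at most $h$ units, so each block has exactly one unit and there are no others. Denote its coefficient by $v_j$ and its exponents by $\omega_{j,i}$. In the rest of this step the implied constants are absolute.

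From (A1) we get $v_j=\varepsilon_j\tau+O(\eta)$. From (A2) we get

$$|v_j\beta^{\omega_{j,i}}+v_{j'}\beta^{\omega_{j',i'}}|\le2\eta.$$

Choose $\beta\in\{2,1/2\}$ with $\beta^{\omega_{j,i}}\ge1$ and divide by this power. It follows that $\omega_{j',i'}-\omega_{j,i}=O(\eta)$. Passing through a block of opposite sign extends this to all $j,j'$ and all $i\equiv i'\pmod q$. From (A3) we get $\omega_{1,q}=1+O(\eta)$.

In setting (a) the exponents are integers. In setting (b), anchor (A4) gives

$$\cos\big(\pi(\omega_{1,i}+\omega_{1,q+i})\big)=1-O(\eta).$$

So $\omega_{1,i}+\omega_{1,q+i}$ is within $O(\sqrt\eta)$ of an even integer, and $\omega_{1,i}$ is within $O(\sqrt\eta)$ of an integer. In both settings we obtain an absolute constant $c\ge1$ and a vector $w\in\mathbb Z^q$ with $w_q=1$ such that

$$|\omega_{j,i}-w_i|\le c\sqrt\eta\quad(i\le q),\qquad|\ln(\varepsilon_jv_j/\tau)|\le c\sqrt\eta.$$

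Consider a form $F$ whose bases, and the absolute values of whose nonzero coefficients, lie in $[1/H,H]$, where $H\ge3$. If its terms take the values $\varphi_1,\varphi_2,\ldots$ at $w$, then

$$f(x[F])=v_0+\tau\sum_i\varphi_i\,e^{\delta_i},\qquad|\delta_i|\le c(q+1)\sqrt\eta\,\ln H.\tag{6}$$

We now fix $M$, independently of $r$, so large that the preceding estimates apply and $c(q+1)\sqrt\eta\le1/20$. Then we compute an integer $k\ge4$ that bounds all bases and absolute coefficients in (T2) and satisfies

$$2^{k/8}\ge4hc(q+1)\,k^{q+1}.\tag{7}$$

*Step 2: the anchors are met very accurately.* Apply (6) to (T1) with $H=4$. By (5) we have $3\cdot2^te^{\delta_1}>2e^{\delta_2}$, where $e^{\delta_1-\delta_2}\le4^{1/10}<4/3$. Thus $2^t>1/2$, and the integer $t$ is nonnegative. This shows that $0\le w_i\le u$ for $i\le p$.

Next apply (6) to $x^*$ with $H=2^k$. Together with (4) this gives

$$D<\tau\,2^{-k(u+1)}\,2^{k/20}<2^{-k(u+1/2)}.\tag{8}$$

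Therefore $\sqrt\eta\le D^{1/4}\le2^{-k(u+1)/8}$.

*Step 3: the inequalities hold.* Let $F$ be a form from (T2) or (T3). We may take $H=k$, and each term has absolute value at most $k^{q(u+1)}$. By Step 2 and (7) we have $|\delta_i|\le1$, so $|e^{\delta_i}-1|\le2|\delta_i|$. Using (7) again, we obtain

$$|f(x[F])-\tau F(w)|\le\eta+2hc(q+1)k\,\big(k^q2^{-k/8}\big)^{u+1}\le1.\tag{9}$$

With (5) this yields $F_j(w)>0$ for all $j$.

*Step 4: the exponents are bounded.* At the point of (T3), inequalities (5) and (9) give $1<f\le\tau(k/\nu)2^s+1$. By (1), the $M$ copies of this example show that

$$D\ge\tfrac M4\,e^{-\nu}\,2^{-k2^s}\ge2^{-k2^s}.$$

Comparison with (8) gives $u<2^s$. Hence $(w_1,\ldots,w_p)$ is a solution with all entries below $2^s$, and $r\in\mathcal K$ by Theorem 2(a). □

Multiplying all inputs by a positive constant can be compensated in the coefficients. In setting (a) the inputs may therefore be taken from $\mathbb N$, or alternatively from $[0,1]$.

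The two settings cannot be narrowed arbitrarily. With bounded degree in (a), or with nonnegative inputs in (b), the training problem is a sentence about the real exponential field. It is then decidable if Schanuel's conjecture holds (Macintyre and Wilkie, 1996).

The proof also shows, without any conjecture, that a search for exponents cannot be cut off in advance.

**Corollary 4.** *In setting (a) of Theorem 3 there is no computable function $g$ such that every sample $S$ that admits an error below $\theta$ also admits it with degree at most $g(S)$.*

*Proof.* In setting (a), the entries of the vector $w$ found in Step 1 are exponents of the neuron. Let $S_r$ be the sample constructed from $r$. Given $g$, we could decide whether $r\in\mathcal K$ by checking the condition of Theorem 2(a) for all $w$ with entries at most $g(S_r)$. □

## 5 Networks of Two Neurons

In Theorem 3 the threshold is undercut by a tiny amount. With a second neuron the tail of the sigmoid can decide the label of an example, and the obstacle persists for approximate learning. Let $\mathcal N_{h,q}$ be the network with real inputs $x_{j,i},z_1,z_2$ that outputs 1 if

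$$\Phi(x,z)=v_0+\sum_{j=1}^hv_j\prod_{i=1}^qx_{j,i}^{\omega_{j,i}}+a\,\sigma\big(b_0+b_1z_1^{\mu_1}z_2^{\mu_2}\big)\ge0,$$

and 0 otherwise. The exponents range over $\mathbb N$ and the other weights over $\mathbb R$. The network consists of one hidden higher-order neuron and a thresholded higher-order output neuron.

**Theorem 5.** *There are constants $h,q,m$ such that it is undecidable whether $\mathcal N_{h,q}$ can classify a given sample of at most $m$ examples, with rational inputs of either sign, without error.*

*Proof.* Take $\mathcal K,h,q,k$ as in the proof of Theorem 3. We now encode a term $\alpha\prod_i\beta_i^{w_i}$ by the block $(\beta_1,\ldots,\beta_{q-1},\alpha)$, and unused blocks are again zero. For each form in the table we include one example for every assignment of its terms to distinct blocks. Like terms are not merged, and the form 0 has no terms.

| Row | Forms | $z$ | Labels |
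|---|---|---|---|
| 1 | $0$ | $(0,0)$ | 0 |
| 2 | $1$; $\ \frac9{10}$; $\ \frac12+\frac12$ | $(0,0)$ | 1; 0; 1 |
| 3 | $4^{w_i}-2\cdot4^{w_i}$ and $4^{w_i}-2\cdot4^u$, for $i<q$ | $(0,0)$ | 0 |
| 4 | $1-2^{-k}2^{-ku}$ | $(0,0)$ | 0 |
| 5 | $F_1,\ldots,F_J$ | $(0,0)$ | 1 |
| 6 | $0$; $\ -\frac14$ | $(1,1)$ | 1; 0 |
| 7 | $-2$; $\ -\frac52$ | $(2,1)$ | 1; 0 |
| 8 | $1-\frac12 2^{-s}$ | $(1,\frac12)$ | 1 |
| 9 | $-2^u$ | $(1,2)$ | 1 |

The number of examples is bounded independently of $r$.

Suppose that the network is consistent with this sample. By row 1 we may scale $\Phi$ so that $\Phi(0,0)=-1$. Then an example is labeled 1 exactly if $\Phi(x,z)-\Phi(0,0)\ge1$.

The first two forms of row 2 give $\omega_{j,q}\ge1$ and $1\le v_j<(10/9)^{\omega_{j,q}}$. The third then gives $(5/9)^{\omega_{j,q}}+(5/9)^{\omega_{j',q}}>1$ for $j\neq j'$. As $5/9+25/81<1$, all $\omega_{j,q}$ equal 1, and $1\le v_j<10/9$.

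For $j\ne j'$ and $i'\in\{i,p+1\}$, row 3 yields

$$4^{\omega_{j,i}}<1+\tfrac{20}9\,4^{\omega_{j',i'}}<4\cdot4^{\omega_{j',i'}}.$$

So all blocks have the same exponent vector $w$, and $w_i\le u$ for $i\le p$. Row 4 gives $v_j<1+2\cdot2^{-k(u+1)}$. In row 5, replacing every $v_j$ by 1 therefore changes the sum of the monomials by at most $2h(k^q2^{-k})^{u+1}$, which is less than 1 by (7). Hence $F_j(w)>0$ for all $j$.

It remains to bound $u$. By row 6 the hidden neuron is not constant. Using $\sigma(-t)=1-\sigma(t)$, we may assume $b_1>0$. Its contribution to $\Phi(x,z)-\Phi(0,0)$ is then $\chi(b_1z_1^{\mu_1}z_2^{\mu_2})$, where

$$\chi(t)=A\,\frac{e^t-1}{1+\zeta e^t},\qquad\zeta=e^{b_0},\qquad A=\frac{a\zeta}{1+\zeta}.$$

Put $R=2^{\mu_2}$. Rows 6 to 9 and the bounds on the $v_j$ give

$$1\le\chi(b_1)<\tfrac32,\qquad3\le\chi(2^{\mu_1}b_1)<4,\qquad\chi(b_1/R)\ge2^{-s-2},\qquad\chi(Rb_1)\ge2^u.$$

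In particular $A>0$ and $\mu_1\ge1$. On $(0,\infty)$ the function $\chi$ increases towards $A/\zeta$, and $\ln\chi$ is concave.

From $A/\zeta>3>2\chi(b_1)$ we obtain $1+\zeta e^{b_1}<2(1+\zeta)$. Since $e^{b_1/R}-1\le(e^{b_1}-1)/R$, it follows that

$$2^{-s-2}\le\chi(b_1/R)\le\frac{2\chi(b_1)}R<\frac3R.$$

Thus $R<12\cdot2^s$. Between $b_1$ and $2^{\mu_1}b_1$ the function $\ln\chi$ grows by less than $\ln4$, so beyond $2^{\mu_1}b_1$ its slope is at most $(\ln4)/b_1$. Together with monotonicity this gives $\chi(Rb_1)\le\max(4,4^{R-1})\le4^R$. We conclude that $u\le2R<24\cdot2^s$, and Theorem 2(a) shows $r\in\mathcal K$.

Conversely, let $r\in\mathcal K$. Take a solution from Theorem 2(b), put $u=2^{s-1}$ and $w_q=1$, and give every block the exponents $w$ and the coefficient 1. Let $b_1=\ln2$, $\mu_1=1$ and $\mu_2=s$. For given $b_0$, choose $a$ and $v_0$ so that $A=1.1$ and $\Phi(0,0)=-1$. Rows 1 to 5 are then classified correctly. As $b_0\to-\infty$, the contribution of the hidden neuron tends to

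$$1.1\,\big(2^{z_1z_2^s}-1\big),$$

which satisfies rows 6 to 9 with strict inequalities. A sufficiently negative $b_0$ therefore makes the network consistent. □

By a *proper learning algorithm* we mean a deterministic algorithm that halts on every sample and returns a program computing, on rational inputs, one of the functions of the network. It is a *PAC learner* if for all $\epsilon,\delta>0$ there is a sample size at which it achieves error at most $\epsilon$ with probability at least $1-\delta$, for every distribution of rational examples that the network can classify without error. Every agnostic PAC learner meets this requirement.

**Corollary 6.** *The network of Theorem 5 has finite VC dimension, but no proper learning algorithm for it is a PAC learner.*

*Proof.* On nonnegative inputs the VC dimension is finite by Corollary 6 of Schmitt (2000). Reflecting an input only changes the signs of coefficients. So the same bound holds in each of the finitely many orthants, and the VC dimension is finite on the whole space.

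Suppose there were such a learner, and let $m'$ be its sample size for $\epsilon=1/(2m)$ and $\delta=1/2$. Given a sample $S$ of at most $m$ examples, run the learner on all sequences of $m'$ examples from $S$ and evaluate the resulting programs on $S$. If the network can classify $S$ correctly, the guarantee for the uniform distribution on $S$ implies that one of these programs makes no error. Otherwise all of them err, because the learner is proper. This would decide the problem of Theorem 5. □

## 6 Conclusions

Trainable exponents of unrestricted size leave the VC dimension of a higher-order network finite, but they can make its training problem undecidable. For an exact error threshold this happens with a single neuron. For classification and proper PAC learning it happens with two neurons and signed inputs. In both cases the architecture is fixed and the number of examples is bounded by a constant. The constants arising from the proofs are large, and we have not tried to reduce them.

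Our results do not settle whether the least error of a single higher-order neuron can be approximated to any prescribed accuracy, or whether consistent classification by a single such neuron is decidable. Nor do they exclude learners that return hypotheses outside the given class.

## References

Agarwal, S., Ananthakrishnan, N., Ben-David, S., Lechner, T., and Urner, R. (2020). On learnability with computable learners. In *Algorithmic Learning Theory*, PMLR 117, pages 48–60.

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press, Cambridge.

Borodin, A. and Tiwari, P. (1991). On the decidability of sparse univariate polynomial interpolation. *Computational Complexity*, 1:67–90.

Durbin, R. and Rumelhart, D. (1989). Product units: A computationally powerful and biologically plausible extension to backpropagation networks. *Neural Computation*, 1:133–142.

Giles, C. L. and Maxwell, T. (1987). Learning, invariance, and generalization in high-order neural networks. *Applied Optics*, 26:4972–4978.

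Hankala, T., Hannula, M., Kontinen, J., and Virtema, J. (2023). Complexity of neural network training and ETR: Extensions with effectively continuous functions. arXiv:2305.11833.

Hieronymi, P. and Schulz, C. (2022). A strong version of Cobham's theorem. In *Proceedings of the 54th ACM Symposium on Theory of Computing*, pages 1172–1179.

Karimov, T., Luca, F., Nieuwveld, J., Ouaknine, J., and Worrell, J. (2024). On the decidability of Presburger arithmetic expanded with powers. arXiv:2407.05191.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176.

Macintyre, A. and Sontag, E. D. (1993). Finiteness results for sigmoidal "neural" networks. In *Proceedings of the 25th ACM Symposium on Theory of Computing*, pages 325–334.

Macintyre, A. and Wilkie, A. J. (1996). On the decidability of the real exponential field. In Odifreddi, P., editor, *Kreiseliana*, pages 441–467. A K Peters, Wellesley, Mass.

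Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press, Cambridge, Mass.

Robinson, J. (1952). Existential definability in arithmetic. *Transactions of the American Mathematical Society*, 72:437–449.

Schmitt, M. (2000). VC dimension bounds for product unit networks. In *Proceedings of the International Joint Conference on Neural Networks*. IEEE.

Šíma, J. (2002). Training a single sigmoidal neuron is hard. *Neural Computation*, 14:2709–2728.

Sterkenburg, T. F. (2022). On characterizations of learnability with computable learners. In *Conference on Learning Theory*, PMLR 178, pages 3365–3379.

Wiklicky, H. (1994). On the non-existence of a universal learning algorithm for recurrent neural networks. In *Advances in Neural Information Processing Systems 6*, pages 431–436.
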